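# Fast, smooth and sharply minimax regression in every doubling metric space

Claude

*Autonomous unpublished manuscript*

## Abstract

Regressors that adapt to intrinsic dimension are known to match the rate of the hardest problem of that dimension. We show that a single regressor can match the minimax risk of the problem actually at hand, constant included. On any bounded metric space of finite Assouad dimension, and for any input distribution, its risk over a Lipschitz or Hölder ball is at most $(1+o(1))R_n+O(\log n/n)$. Here $R_n$ is the minimax risk of an oracle that knows the space, the distribution and the ball. The regressor sees only distances and labels, trains in nearly quadratic time, is smooth, and evaluates in time $O(\log n)$. If only the box dimension is finite, no distance-based regressor can guarantee any constant factor.

## 1 Introduction

The cost of nonparametric regression is governed by the intrinsic dimension of the data rather than by the number of features. Early results of this kind concern nearest neighbors under a bound on the box dimension [2], and local polynomials on manifolds [3]. Kpotufe [1] gave a smooth regressor that needs only distances and answers a query in time $O(\log n)$. On a metric space of Assouad dimension $d$, its risk is $O(n^{-2/(2+d)})$ plus a model selection term. Later work obtained rates that follow local dimension and local smoothness [4, 5], and treated Lipschitz regressors [6, 7] and support vector machines [8].

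Behind these results is a more demanding question: how much do we lose by not knowing the geometry of the data? The natural yardstick is the minimax risk $R_n$ of an oracle that is given the space, the input distribution $\mu$, the smoothness of the target, and unlimited computation. When balls grow with the same exponent at all points and scales, the lower bound of [4] identifies the rate of $R_n$. Rates for irregular designs on the line appear in [9, 10]. For a fixed design with Gaussian noise, the linear estimates of [11] are minimax up to a logarithmic factor in any metric.

The factors left open matter. At rate $n^{-2/(2+d)}$, a factor $C$ in risk is a factor $C^{1+d/2}$ in sample size. The classical results with exact constants exploit special structure: ellipsoids [12, 13], wavelet bodies [14], or the supremum loss [15]. A general metric space offers no basis, scaling or density, and $R_n$ need not behave like a power of $n$.

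We show that, asymptotically, nothing is lost. One regressor attains $(1+o(1))R_n$, up to an almost parametric remainder, simultaneously for all doubling spaces and all $\mu$. It keeps the smoothness and the evaluation time of [1]. In particular, unlimited unlabeled data cannot improve even the constant in the minimax risk. The corresponding statement about rates on manifolds is discussed in [16].

We never compute $R_n$. A crude local average confines the target to a thin tube. We cut the space into blocks that are much larger than the width of the tube but have bounded complexity, and we solve the minimax problem of each block numerically. The main step is to show that the values of these local problems add up to little more than $R_n$. This holds because functions drawn independently from the tubes of different blocks can be glued into one Lipschitz function, in a way that reveals no extra information about any of them.

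Several ingredients are borrowed. Localization by a pilot estimate is Le Cam's device (see [17]). Our local radius is of the kind used in [9, 10] and in facility location [18]. The random blocks follow [19, 20]. Multiplicative weights were applied to games in [21] and to minimax estimation in [22]. The query procedure follows [1, 23].

Section 2 presents the regressor and the results, and Sections 3 to 5 contain the proofs.

## 2 Detailed overview of results

We observe $n$ i.i.d. pairs $(X_i,Y_i)$ with $Y_i\in[0,1]$. The inputs have an arbitrary Borel law $\mu$ on a metric space $(\mathcal X,\rho)$. As in [1], a bound on the diameter is known, and we scale it to $1$. Balls are closed. A *$t$-net* of a set is a maximal subset with pairwise distances above $t$.

**Assouad dimension:** We assume that every ball is covered by $2^d$ balls of half the radius, with $d$ unknown. A ball of radius $R\ge t$ then holds at most $(4R/t)^d$ points with pairwise distances above $t$.

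**Regression function:** Let $\mathcal F_{\alpha,\lambda}$ be the set of $f:\mathcal X\to[0,1]$ with $|f(x)-f(y)|\le\lambda\rho(x,y)^\alpha$ for all $x,y$. Both $\lambda>0$ and $\alpha\in[\alpha_0,1]$ are unknown, where $\alpha_0>0$ is any fixed number. Let $\mathcal P_{\alpha,\lambda}$ be the set of laws of $(X,Y)$ with marginal $\mu$ and with $f(x)\doteq\mathbb E[Y|X=x]$ in $\mathcal F_{\alpha,\lambda}$.

**Oracle risk:** With $\|\cdot\|$ the norm of $L_2(\mu)$, define

$$R_n(\alpha,\lambda)\doteq\inf_{\hat f}\ \sup_{\mathcal P_{\alpha,\lambda}}\ \mathbb E\|\hat f-f\|^2 .$$

The infimum is over all randomized estimators based on $n$ pairs. They may depend on $\mathcal X$, $\mu$, $\alpha$ and $\lambda$.

### 2.1 Algorithm overview

The algorithm takes an accuracy $\epsilon\le1/10$ and a nonincreasing kernel $K$ that is positive on $[0,1)$ and zero from $1$ on. Set

$$L\doteq\epsilon^{-6},\qquad\theta\doteq\frac{\epsilon}{7L},\qquad\Lambda\doteq\epsilon^{-9},\qquad\eta\doteq\exp(-\epsilon^{-10}).$$

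If $n<2/\epsilon$, return $0$. Otherwise split the data into a *pilot* sample and a *validation* sample, each of size $m\doteq\lceil\epsilon n\rceil$, and a *main* sample $(X_i,Y_i)_1^N$. Then $\epsilon N\le m\le N$ and $N\ge(1-3\epsilon)n$. Let $\mathbf Z$ denote the pilot inputs.

**Weights:** Let $I\doteq\lceil\alpha_0^{-1}\log_2n\rceil$, and let $\mathbf Q_0\subset\dots\subset\mathbf Q_I$, where $\mathbf Q_i$ is a $2^{-i}$-net of $\mathbf Z$. Define weights that sum to one over $z$ by

$$W_z(x)\ \propto\sum_{i:\,z\in\mathbf Q_i}8^i\,K\big(2^i\rho(x,z)/4\big).\tag{1}$$

Each main input $X_i$ is moved to a random pilot point $\pi_i$, equal to $z$ with probability $W_z(X_i)$. Its label is replaced by a binary label $\tilde Y_i$ with mean $\epsilon+(1-2\epsilon)Y_i$. For a function $g$ we write $\tilde g\doteq\epsilon+(1-2\epsilon)g$.

The next steps depend on a guess $(\alpha,\lambda)$. Their balls and nets refer to the metric

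$$\delta\doteq\min(1,\lambda\rho^\alpha),$$

for which $\mathcal F_{\alpha,\lambda}$ is the class of $1$-Lipschitz functions into $[0,1]$.

**Pilot estimate:** For a finite measure $\tau$ of mass $|\tau|\ge1$, let

$$r_\tau(x)\doteq\min\{t>0:\ t^2\,\tau(B(x,t))\ge1\}.$$

This function is $1$-Lipschitz, with values in $[|\tau|^{-1/2},1]$. Write $r$ for $r_\tau$ when $\tau$ is the counting measure of the pilot inputs. Let $u(x)$ be the average pilot label in $B(x,r(x))$.

**Blocks:** Draw $\vartheta$ uniformly from $[0,1]$. Cut $(0,\infty)$ into *bands* $[a,b)$ with $a\in e^{\Lambda(\mathbb Z+\vartheta)}$ and $b=e^\Lambda a$. For each band put $T\doteq\Lambda b$, let $c_1,c_2,\dots$ be a $T$-net of $\{z\in\mathbf Z:a\le r(z)<b\}$, and draw $\varsigma$ uniformly from $[T,2T]$. For each center $c_j$ define

$$\sigma(x)\doteq\min\Big\{\varsigma-\delta(x,c_j),\ \min_{i<j}\big(\delta(x,c_i)-\varsigma\big)\Big\},$$

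$$\chi(x)\doteq\Big(\min\Big\{1,\ \theta\ln\frac{r(x)}a,\ \theta\ln\frac b{r(x)},\ \theta\,\frac{\sigma(x)}b\Big\}\Big)_+ .\tag{2}$$

The *block* of $c_j$ is $A\doteq\{\chi>0\}\subset B(c_j,2T)$, and its *core* is $A^\circ\doteq\{\chi=1\}$. Distinct blocks are disjoint. We write $a_A,b_A,T_A,c_A,\chi_A$ for the objects attached to $A$, put $\omega_A\doteq14Lb_A$, and drop the subscript when it is clear.

**Candidates:** Let $\mathbf Q_A$ be an $\eta a$-net of $\mathbf Z\cap B(c_A,4T)$. Let $\mathcal G_A$ consist of the functions

$$g(x)=\min\Big\{1,\ \min_{q\in\mathbf Q_A}\big(y_q+\delta(x,q)\big)\Big\},\qquad y_q\in\{0,\eta a,2\eta a,\dots\},$$

for which $|y_q-u(q)|$ and $|g(q)-u(q)|$ are at most $Lr(q)+a$ for all $q\in\mathbf Q_A$. This is McShane's extension formula, and $\mathcal G_A$ is a finite subset of $\mathcal F_{\alpha,\lambda}$.

**Local games:** In the *ideal experiment* for $g\in\mathcal G_A$, each $i$ with $\pi_i\in A$ receives an independent binary label with mean $\tilde g(\pi_i)$. A prior on $\mathcal G_A$ turns such labels into a posterior mean, which lies in the convex hull $\operatorname{conv}\mathcal G_A$.

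Start from the uniform prior $p_1$ and run $J\doteq\lceil\eta^{-2}\ln(2|\mathcal G_A|)\rceil$ rounds. In round $j$, for each $g\in\mathcal G_A$, simulate the ideal experiment for $g$, compute the posterior mean $v$ under $p_j$, and record (with $0/0=0$)

$$G_j(g)\doteq\frac{\hat\ell_A(v,g)}{\omega_A^2\,|\{i:\pi_i\in A\}|},\qquad\hat\ell_A(v,g)\doteq\sum_{i:\,\pi_i\in A^\circ}\big(v(\pi_i)-g(\pi_i)\big)^2 .$$

Then set $p_{j+1}(g)\propto p_j(g)e^{\eta G_j(g)}$. Finally, let $v_A$ be the average over $j\le J$ of the posterior means under $p_j$ for the actual labels $\tilde Y_i$.

**Regressors:** For $z\in\mathbf Z$, put $\hat v(z)\doteq v_A(z)$ if $z$ lies in a core $A^\circ$ with $\mathcal G_A\ne\emptyset$, and $\hat v(z)\doteq u(z)$ otherwise. Define

$$f_{n,\alpha,\lambda}(x)\doteq\sum_zW_z(x)\,\hat v(z).$$

**Selecting the final regressor:** Let $\alpha$ range over the grid of step $\epsilon\alpha_0/(3\ln n)$ in $[\alpha_0,1]$ that starts at $\alpha_0$. Let $\lambda$ range over $e^{\epsilon\mathbb Z}\cap[\epsilon,1/\epsilon]$. The final regressor $f_n$ is the $f_{n,\alpha,\lambda}$ with the smallest squared error on the validation sample.

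### 2.2 Prediction and computational performance

**Theorem 1.** *There are $C,\epsilon_0>0$, depending only on $d,\lambda,\alpha_0$ and $K$, such that the following holds for $\epsilon\le\epsilon_0$ and $n\ge16$, with $C_\epsilon=\exp\exp\exp(C\epsilon^{-11})$.*

*(a) For every $\mathcal X$ of Assouad dimension at most $d$, every $\mu$ and every $\alpha\in[\alpha_0,1]$,*

$$\sup_{\mathcal P_{\alpha,\lambda}}\mathbb E\|f_n-f\|^2\le(1+C\epsilon)\,R_n(\alpha,\lambda)+C_\epsilon\frac{\ln\ln n}n .$$

*(b) $f_n(x)$ can be computed in time $2^{O(d)}\alpha_0^{-1}\log n$. As a function of the distances from $x$ to the sample, it is as smooth as $K$.*

*(c) $f_n$ can be trained in time $C_\epsilon n^2\log n$.*

Times count distance evaluations and real arithmetic operations. Letting $\epsilon$ decrease slowly gives the sharp constant. Below, $\log^*$ is the iterated logarithm.

**Corollary 1.** *Take $\epsilon=1/(10+\log^*n)$. Then the risk in (a) is at most $(1+o(1))R_n(\alpha,\lambda)+O(\log n/n)$, uniformly over $\mathcal X$ of dimension at most $d$ and over $\mu$. Suppose also that $\mu(B(x,t))\le Mt^\beta$ for some $M,\beta>0$, all $t$, and all $x$ in a set of positive measure. Then, for all $\alpha\in[\alpha_0,1]$ and $\lambda>0$,*

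$$\lim_{n\to\infty}\ \frac{\sup_{\mathcal P_{\alpha,\lambda}}\mathbb E\|f_n-f\|^2}{R_n(\alpha,\lambda)}=1 .$$

Box dimension suffices for worst-case rates [2, 8], but Section 5 shows that it does not suffice here.

The result has three limitations. It gives no closed form for $R_n$. Its outputs are real, whereas [1] allows vectors, because McShane's formula is scalar. Finally, $C_\epsilon$ is far too large for practical use, although it does not enter the evaluation time.

## 3 Risk analysis

Until Section 3.4 we fix a guess $(\alpha,\lambda)$, assume $f\in\mathcal F\doteq\mathcal F_{\alpha,\lambda}$, and write $R_N$ for $R_N(\alpha,\lambda)$. The metric $\delta$ has Assouad dimension at most $d\lceil\alpha_0^{-1}\log_2(2+2\lambda)\rceil$. We enlarge $d$ so that $d\ge2$ and $d$ bounds the dimensions of both metrics.

The constants $C,c>0$ depend only on $d,\lambda,\alpha_0,K$, and $\epsilon$ is small in terms of these. The symbol $C_\epsilon$ denotes any constant of size at most $\exp\exp\exp(C\epsilon^{-11})$. We call a quantity $U\ge0$ *negligible* if

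$$\mathbb EU\le C_\epsilon(1+NR_N)^{1-c}.$$

By Young's inequality, a negligible quantity has expectation at most $\epsilon NR_N+C_\epsilon$.

### 3.1 Local scales

Put $r_*\doteq r_{m\mu}$ and $k\doteq m\int r_*^2\,d\mu$.

**Lemma 1** (Radii).

*(a) A subset of $\{r_\tau\le t\}$ with pairwise distances above $4t$ has at most $4\int r_\tau^2\,d\tau$ points.*

*(b) For $t\le R$ and any $x_0$, we have $m\,\mu\{x\in B(x_0,R):r_*(x)>t\}\le(4R/t)^d\,t^{-2}$.*

*(c) $\Pr(r(x)>2r_*(x))\le\exp(-1/(4r_*(x)^2))$. Both $m\int r^2d\mu$ and $S\doteq\sum_{z\in\mathbf Z}r(z)^2$, counted with multiplicity, have expectation at most $8k$.*

*Proof.* (a) Start at a point $x_0$ of the subset. As long as $B(x_i,r_\tau(x_i))$ contains a point where $r_\tau<r_\tau(x_i)/2$, move to such a point $x_{i+1}$. The process stops, since $r_\tau$ is bounded below. The last ball lies in $B(x_0,2t)$ and contributes at least $1/4$ to $\int r_\tau^2d\tau$. The balls $B(x_0,2t)$ are disjoint.

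(b) Take a $t$-net of the set. Each net point $s$ has $mt^2\mu(B(s,t))<1$.

(c) The number of pilot points in $B(x,2r_*(x))$ is binomial with mean at least $r_*(x)^{-2}$. If $r(x)>2r_*(x)$, this number is below a quarter of its mean, and Chernoff's bound gives the first claim. Since $r\le1$, it follows that $\mathbb Er(x)^2\le8r_*(x)^2$. Conditioning one pilot point to equal $x$ only makes the count stochastically larger, which gives the claim for $S$. □

**Lemma 2** (A crude lower bound). *For any $1\le m\le N$ we have $k\le CNR_N$.*

*Proof.* For each dyadic $t\le1$ take a $t/8$-net of $\{t/2<r_*\le t\}$. To each net point $s$ attach $\phi_s\doteq(t/4-\delta(\cdot,s))_+$. There are finitely many of these functions. Where $\phi_s>0$ we have $t/4<r_*<5t/4$, so at most $M\doteq3\cdot8^d$ of them are nonzero at any point. Also $m\int\phi_s^2d\mu<1$, and every $x$ has some $s$ with $\phi_s(x)\ge r_*(x)/8$.

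Take independent random signs $\xi_s$, and binary labels with regression function

$$F=\frac12+\kappa\sum_s\xi_s\phi_s,\qquad\kappa\doteq\frac{\sqrt{m/N}}{2M}.$$

Then $F\in\mathcal F$ and $3/8\le F\le5/8$. The Kullback–Leibler divergence between Bernoulli laws satisfies

$$\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}.\tag{3}$$

So flipping one sign changes the law of the sample by at most $1/2$ in divergence, and hence by at most $1/2$ in total variation. Even given the other signs, any estimate of $\xi_s$ thus has mean squared error at least $1/4$. Any estimate of $F(x)$ therefore has mean squared error at least $\kappa^2r_*(x)^2/256$. Integrate over $x$. □

Given $\mathbf Z$, let $(X,\pi)$ be distributed as $(X_1,\pi_1)$, and let $\nu$ be the law of $\pi$. With expectations over $(X,\pi)$ only, define

$$\mathcal E\doteq N\,\mathbb E\,\delta(X,\pi)^2,\qquad e_A\doteq N\,\mathbb E\big[\delta(X,\pi)^2;\ X\in A\text{ or }\pi\in A\big],\qquad D_A^2\doteq N\nu(A)\,\omega_A^2 .$$

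Note that $\sum_Ae_A\le2\mathcal E$. Call a block *light* if $D_A^2\le e^{C_1\Lambda}$, and *heavy* otherwise. The constant $C_1$ is fixed in the next proof.

**Lemma 3** (Error terms). *The quantities $\mathcal E$, $\sum_A\omega_A^2$ and $\sum_{A\text{ heavy}}D_A^2$ are negligible. Moreover, up to negligible terms,*

$$\mathbb E\,N\!\int r^2d\nu\le C\epsilon^{-1}NR_N,\qquad\mathbb E\sum_AD_A^2\le e^{C\Lambda}NR_N.\tag{4}$$

*Proof.* *The quantity $\mathcal E$.* Let $i_0$ be the largest $i\le I$ with $2^{-i}\ge\rho(x,\mathbf Z)$. Before normalization, level $i_0$ of (1) has total weight at least $8^{i_0}K(1/2)$. Each level $i$ has total weight at most $C8^i$, carried by points with $\rho(x,z)\le4\cdot2^{-i}$. Hence

$$\sum_zW_z(x)\rho(x,z)^2\le16\cdot4^{-i_0}+C\sum_{i<i_0}8^{i-i_0}4^{-i}\le C\big(\rho(x,\mathbf Z)^2+4^{-I}\big).$$

Since $\delta^2$ is a concave nondecreasing function of $\rho^2$ that vanishes at $0$, Jensen's inequality gives $\mathcal E\le CN\int\delta(x,\mathbf Z)^2d\mu+C$.

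Summing over dyadic $t\le1$, we have $\mathbb E\,\delta(x,\mathbf Z)^2\le\sum_t4t^2e^{-m\mu(B(x,t))}$. Fix $\gamma\in(0,1]$. The terms with $t<\gamma r_*(x)$ total at most $6\gamma^2r_*(x)^2$. For the other terms, take a $t/2$-net of $\{r_*\le t/\gamma\}$. By Lemma 1(a) and the packing bound, its size is at most

$$C\min(\gamma^{-d}k,\ t^{-d})\le C\gamma^{-d}k^{1-1/d}/t .$$

A ball of radius $t/2$ and mass $p$ contributes at most $pe^{-mp}\le1/m$ to $\int e^{-m\mu(B(x,t))}d\mu$. Therefore

$$m\,\mathbb E\int\delta(x,\mathbf Z)^2d\mu\le6\gamma^2k+C\gamma^{-d}k^{1-1/d}.$$

Take $\gamma=(1+k)^{-1/(2d^2)}$ and apply Lemma 2.

*The widths.* By Lemma 1(a), a band has at most $\min(4S,\,C\max(1,b^{-d}))$ centers, and it has none unless $b\le e^\Lambda$. Summing over bands gives $\sum_A\omega_A^2\le C_\epsilon S^{1-1/d}$. This is negligible by Lemmas 1(c) and 2.

*Heavy blocks.* Call $(X,\pi)$ *regular* if $\delta(X,\pi)\le r(\pi)/2$ and $r(X)\le2r_*(X)$. A regular pair with $\pi\in A$ has $X\in B(c_A,3T)$ and $r_*(X)>a/4$. By Lemma 1(b), regular pairs contribute at most $\frac12e^{C_1\Lambda}$ to $D_A^2$, for a suitable $C_1$. So in a heavy block, irregular pairs contribute at least half of $D_A^2$. Since $\omega_A\le14Le^\Lambda r$ on $A$, and $r\le1$,

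$$\sum_{A\text{ heavy}}D_A^2\le C_\epsilon N\,\mathbb E\big[r(\pi)^2;\ \text{irregular}\big]\le C_\epsilon\big(4\mathcal E+N\mu\{r>2r_*\}\big).$$

By Lemma 1(b) and (c), $m\,\mathbb E\mu\{r>2r_*\}\le C\sum_te^{-1/(4t^2)}t^{-d-2}\le C$.

*The bounds (4).* We have $N\int r^2d\nu\le2N\int r^2d\mu+2\mathcal E$ and $\sum_AD_A^2\le(14Le^\Lambda)^2N\int r^2d\nu$. Apply Lemmas 1(c) and 2. □

### 3.2 The blocks are no harder than the whole

The estimate $u(x)$ averages at least $r(x)^{-2}$ labels, each with mean within $r(x)$ of $f(x)$. By Hoeffding's inequality,

$$\Pr\big(|u(x)-f(x)|>(1+t)\,r(x)\ \big|\ \mathbf Z\big)\le2e^{-2t^2}.\tag{5}$$

Call a block *good* if $|u-f|\le Lr$ on $\mathbf Q_A$, and *bad* otherwise.

**Lemma 4** (Candidates). *We have $|\mathcal G_A|\le\exp\exp(C\epsilon^{-10})$. Given $\mathbf Z$ and the blocks, each block is bad with probability at most $\eta^2$. If $A$ is good, then:*

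*(a) some $g^*\in\mathcal G_A$ has $|g^*-f|\le3\eta a$ on $\mathbf Z\cap A$;*

*(b) every $g\in\mathcal G_A$ has $|g-f|\le7L\max(r,a)$ on $B(c_A,3T)\cap\{r\le b\}$.*

*Proof.* The packing bound gives $|\mathbf Q_A|\le(16T/(\eta a))^d\le\exp(C\epsilon^{-10})$. Since $r\le5T$ on $\mathbf Q_A$, each $y_q$ takes at most $\exp(C\epsilon^{-10})$ values. This bounds $|\mathcal G_A|$. The probability bound follows from (5) and a union bound, as $L^2=\epsilon^{-12}$.

For (a), let $y_q$ be $f(q)$ rounded up to the grid. The resulting $g^*$ is at least $f$ everywhere. It is at most $f+\eta a$ on $\mathbf Q_A$, so it is a candidate, and it is at most $f+3\eta a$ on $\mathbf Z\cap A$.

For (b), put $\bar r=\max(r(x),a)$. Some pilot point lies within $r(x)$ of $x$, so some $q\in\mathbf Q_A$ has $\delta(x,q)\le2\bar r$ and $r(q)\le3\bar r$. Then $|g(x)-f(x)|\le2\delta(x,q)+2Lr(q)+a\le7L\bar r$. □

In particular, two candidates of a good block differ by at most $\omega_A$ on $A$.

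Neighboring blocks may work at very different scales, because $\mu$ is arbitrary. The logarithms in (2) allow us to glue them regardless.

**Lemma 5** (Gluing). *Choose $g_A\in\mathcal G_A$ for each $A$ in some family of good blocks, and let*

$$F\doteq f+\sum_A\chi_A\,(g_A-f).$$

*Then $F$ is $(1+2\epsilon)$-Lipschitz with values in $[0,1]$. Consequently $\tilde F\in\mathcal F$.*

*Proof.* Each value of $F$ is a convex combination of numbers in $[0,1]$. Take $x,y$ with $r(y)\le r(x)$. Only blocks of the family are considered below.

Suppose first that $x\in A$ and $\delta(x,y)>T_A$. By Lemma 4(b), $|F-f|\le7Lr$ everywhere. So $|F(x)-F(y)|\le\delta(x,y)+14Lb_A$, and $14Lb_A\le2\epsilon T_A$.

In every other case, write

$$F(x)-F(y)=\Big[\big(1-\textstyle\sum_A\chi_A(x)\big)\big(f(x)-f(y)\big)+\sum_A\chi_A(x)\big(g_A(x)-g_A(y)\big)\Big]+\displaystyle\sum_A\big(\chi_A(x)-\chi_A(y)\big)\big(g_A(y)-f(y)\big).$$

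The bracket is at most $\delta(x,y)$ in absolute value. The last sum has at most two nonzero terms, from the blocks containing $x$ or $y$. For either block we have $y\in B(c_A,3T_A)$ and $r(y)\le b_A$.

Put $\bar r=\max(r,a_A)$. Replacing $r$ by $\bar r$ in (2) does not change $\chi_A$. The functions $\bar r$ and $\sigma$ are $1$-Lipschitz, and $\bar r(y)\le\min(\bar r(x),b_A)$. Hence

$$|\chi_A(x)-\chi_A(y)|\le\theta\,\delta(x,y)/\bar r(y).$$

By Lemma 4(b), each of the two terms is at most $7L\theta\,\delta(x,y)=\epsilon\,\delta(x,y)$ in absolute value. Finally, $(1-2\epsilon)(1+2\epsilon)\le1$. □

For the next two lemmas we condition on the pilot sample and the blocks. Define the loss

$$\ell_A(v,g)\doteq N\int_{A^\circ}(v-g)^2\,d\nu .$$

On a good block it is at most $D_A^2$ whenever $v\in\operatorname{conv}\mathcal G_A$ and $g\in\mathcal G_A\cup\{f\}$. Let $\mathcal B_A(p,\boldsymbol\pi)$ be the Bayes risk for this loss in the ideal experiment with prior $p$ and design $\boldsymbol\pi=(\pi_i)_1^N$. The *value* of the block is

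$$V_A\doteq\max_p\ \mathbb E_{\boldsymbol\pi}\,\mathcal B_A(p,\boldsymbol\pi).$$

**Lemma 6** (Sum of the values). *With sums over the good light blocks,*

$$\sum_AV_A\le(1-2\epsilon)^{-2}\big(\sqrt{NR_N}+\sqrt{\mathcal E}\big)^2+C_\epsilon\sum_AD_A\sqrt{e_A}.$$

*Proof.* Draw the $g_A$ independently from priors attaining the $V_A$, and form $F$ as in Lemma 5. Draw a fresh sample of $N$ pairs with binary labels and regression function $\tilde F\in\mathcal F$. Let $\hat F$ be an oracle estimator with maximal risk at most $R'$, where $R'>R_N$ is arbitrary.

Put $\bar F(z)\doteq\mathbb E[\hat F(X)\,|\,\pi=z]$, the expectation being over $(X,\pi)$. By Jensen's and Minkowski's inequalities,

$$\mathbb E\,N\!\int(\bar F-\tilde F)^2d\nu\le\big(\sqrt{NR'}+\sqrt{\mathcal E}\big)^2 .$$

On $A^\circ$ we have $\tilde F=\tilde g_A$. Let $w_A$ be a projection of $(\bar F-\epsilon)/(1-2\epsilon)$ onto $\operatorname{conv}\mathcal G_A$ for the loss $\ell_A$. The cores are disjoint, so

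$$\sum_A\mathbb E\,\ell_A(w_A,g_A)\le(1-2\epsilon)^{-2}\big(\sqrt{NR'}+\sqrt{\mathcal E}\big)^2 .\tag{6}$$

Now fix $A$ and condition on the functions drawn for the other blocks. Attach a point $\pi_i$ to each fresh input $X_i$ as in Section 2.1. Modify the experiment as follows: whenever $X_i\in A$ or $\pi_i\in A$, draw the label with mean $\tilde F(\pi_i)$ in place of $\tilde F(X_i)$. By (3) and Pinsker's inequality, this changes the law of the data by at most $\sqrt{e_A/\epsilon}$ in total variation.

In the modified experiment, the law of the $i$th label depends on $g_A$ only if $\pi_i\in A$. In that case its mean is

$$\chi_A(\pi_i)\,\tilde g_A(\pi_i)+\big(1-\chi_A(\pi_i)\big)\tilde f(\pi_i).$$

The modified experiment can therefore be simulated from the ideal one without knowing $g_A$. Draw $X_i$ from its conditional law given $\pi_i$. If $\pi_i\in A$, keep the ideal label with probability $\chi_A(\pi_i)$, and otherwise redraw it with mean $\tilde f(\pi_i)$. Draw the remaining labels from their known laws.

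So no estimate of $g_A$ has risk below $V_A$ in the modified experiment, and

$$\mathbb E\,\ell_A(w_A,g_A)\ge V_A-D_A^2\sqrt{e_A/\epsilon}.$$

Insert this in (6), use $D_A\le C_\epsilon$, and let $R'\downarrow R_N$. □

### 3.3 The regressor attains the values

The algorithm plays its games on the observed design, whereas $V_A$ averages over designs. The difference is small because each label carries little information.

**Lemma 7** (Risk in a block). *If $A$ is good and light, then*

$$\mathbb E\,\ell_A(v_A,f)\le V_A+e^{C\Lambda}\eta\,D_A^2+C_\epsilon D_A\big(\sqrt{e_A}+\omega_A\big).$$

*Proof.* We drop the subscript $A$, except on $v_A$ and $e_A$.

*Passing to the ideal experiment.* Take $g^*$ from Lemma 4(a). Then $\ell(v_A,f)\le\ell(v_A,g^*)+\eta D^2$. When $\pi_i\in A$, the mean $\tilde f(X_i)$ of $\tilde Y_i$ is within $\delta(X_i,\pi_i)+3\eta a$ of $\tilde g^*(\pi_i)$. By (3), the divergence between the data used by $v_A$ and the ideal experiment for $g^*$ is at most $4(e_A+\eta^2D^2)/\epsilon$. Writing $\mathbb E^*$ for expectation in that experiment, with random design, we get

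$$\mathbb E\,\ell(v_A,f)\le\mathbb E^*\ell(v_A,g^*)+\eta D^2+D^2\sqrt{2/\epsilon}\,\big(\sqrt{e_A}+\eta D\big).\tag{7}$$

*Empirical loss.* Let $\zeta$ be the supremum of $|\hat\ell(v,g)-\ell(v,g)|$ over $v\in\operatorname{conv}\mathcal G$ and $g\in\mathcal G$. The function $(v-g)^2$ is a convex combination of products $(g'-g)(g''-g)$ with $g',g''\in\mathcal G$. The sum of such a product over the $\pi_i\in A^\circ$ has variance at most $N\nu(A)\omega^4=\omega^2D^2$. Hence $\mathbb E\zeta\le|\mathcal G|^3\omega D$.

*The game.* For any gains in $[0,1]$, exponential weights satisfy [24, Theorem 2.2]

$$\sum_{j\le J}G_j(g^*)\le\sum_{j\le J}\sum_gp_j(g)G_j(g)+\frac{\ln|\mathcal G|}\eta+\frac{\eta J}8 .$$

The last two terms total at most $2\eta J$. Given $\boldsymbol\pi$ and $p_j$, the numerator of $G_j(g)$ is an unbiased estimate of the $\hat\ell$-risk at $g$ of the posterior mean under $p_j$. That posterior mean is the Bayes rule for $\ell$. The denominator of $G_j$ depends only on $\boldsymbol\pi$ and has mean $D^2$. Multiply by this denominator, take expectations, and use the convexity of the loss:

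$$\mathbb E^*\ell(v_A,g^*)\le\mathbb E\max_p\mathcal B(p,\boldsymbol\pi)+2\,\mathbb E\zeta+2\eta D^2.\tag{8}$$

*Exchanging maximum and expectation.* Fix $p$. Withholding the $i$th label has no effect unless $\pi_i\in A$. In that case it raises $\mathcal B(p,\boldsymbol\pi)$ by the expected loss between the posterior means with and without this label.

Condition on the other labels, and call the $i$th one $y$. Since $y$ is binary, revealing it moves the posterior mean at $z\in A$ by

$$\frac{\operatorname{Cov}\big(g(z),\tilde g(\pi_i)\big)^2}{\operatorname{Var}(y)}\le\frac{\omega^4}\epsilon$$

in mean square. So the increase in $\mathcal B$ is at most $D^2\omega^2/\epsilon$. The Efron–Stein inequality now gives

$$\operatorname{Var}\mathcal B(p,\boldsymbol\pi)\le N\nu(A)\,D^4\omega^4/\epsilon^2=D^6\omega^2/\epsilon^2 .$$

The map $p\mapsto\mathcal B(p,\boldsymbol\pi)$ is $D^2$-Lipschitz for the $\ell_1$ norm, and the priors have an $\eta$-cover of size $(3/\eta)^{|\mathcal G|}\le C_\epsilon$. Therefore

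$$\mathbb E\max_p\mathcal B(p,\boldsymbol\pi)\le V+2\eta D^2+C_\epsilon D^3\omega.\tag{9}$$

Combine (7), (8) and (9), and use $D^2\le e^{C_1\Lambda}$. □

**Lemma 8** (Integrated excess risk). *We have $\mathbb E\|f_{n,\alpha,\lambda}-f\|^2\le(1+C\epsilon)R_N+C_\epsilon/N$.*

*Proof.* By Jensen's inequality and $|f(X)-f(\pi)|\le\delta(X,\pi)$,

$$N\|f_{n,\alpha,\lambda}-f\|^2\le(1+\epsilon)\,N\!\int(\hat v-f)^2d\nu+(1+1/\epsilon)\,\mathcal E .$$

The last term is negligible. We split the expectation of $N\int(\hat v-f)^2d\nu$ into four parts, and omit negligible terms from the bounds.

*Points outside the cores.* Fix $\mathbf Z$ and $z\in\mathbf Z$. The point $z$ lies in a core unless one of two events occurs. The first is that $\ln r(z)$ is within $1/\theta$ of the logarithm of a band endpoint. The second is that $|\delta(z,c_i)-\varsigma|<b/\theta$ for some center $c_i$ of its band. Only centers within $3T$ of $z$ matter, and there are at most $C$ of them.

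These events have total probability at most $C/(\theta\Lambda)\le C\epsilon^2$, and they are independent of the pilot labels. By (5) and (4), this part is at most $C\epsilon^2\,\mathbb EN\int r^2d\nu\le C\epsilon NR_N$.

*Cores of bad blocks.* Let $z\in A^\circ$, and take $q\in\mathbf Q_A$ within $\eta a$ of $z$. By the definition of $\mathcal G_A$,

$$|\hat v(z)-f(z)|\le\omega_A+|u(q)-f(q)|+|u(z)-f(z)|.$$

Given $\mathbf Z$ and the blocks, the right side has fourth moment at most $C\omega_A^4$, by (5). By Cauchy–Schwarz, Lemma 4 and (4), this part is at most $C\eta\,\mathbb E\sum_AD_A^2\le\eta e^{C\Lambda}NR_N$.

*Cores of good heavy blocks.* These contribute at most $\sum_{A\text{ heavy}}D_A^2$, which is negligible.

*Cores of good light blocks.* The sum $\sum_AD_A(\sqrt{e_A}+\omega_A)$ is negligible, by Cauchy–Schwarz and Lemma 3. So is $\sqrt{NR_N\mathcal E}$. By Lemmas 6 and 7 and (4), this part is at most

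$$(1-2\epsilon)^{-2}NR_N+\eta e^{C\Lambda}NR_N .$$

To conclude, note that $\eta e^{C\Lambda}=\exp(C\epsilon^{-9}-\epsilon^{-10})\le\epsilon$. □

### 3.4 The final regressor

Now let $(\alpha,\lambda)$ be the true parameters. Let $\alpha'\le\alpha$ and $\lambda'\ge\lambda$ be the nearest grid values, which exist for small $\epsilon$. Then $\mathcal F_{\alpha,\lambda}\subset\mathcal F_{\alpha',\lambda'}$. It remains to show that neither this rounding nor the splitting of the sample costs a constant factor.

**Lemma 9** (Stability of the oracle risk). *We have $R_N(\alpha',\lambda')\le(1+C\epsilon)R_n(\alpha,\lambda)+C_\epsilon/n$.*

*Proof.* Let $f\in\mathcal F_{\alpha',\lambda'}$ and $s\doteq1-4\epsilon$. If $\rho\ge n^{-3/\alpha_0}$ then $\lambda'\rho^{\alpha'}\le e^{2\epsilon}\lambda\rho^\alpha$. Otherwise $\lambda'\rho^{\alpha'}\le Cn^{-3}$. So $s|f(x)-f(y)|\le\lambda\rho(x,y)^\alpha+Cn^{-3}$ for all $x,y$. It follows that $sf$ is uniformly within $Cn^{-3}$ of the function

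$$f^\sharp(x)\doteq\inf_y\{sf(y)+\lambda\rho(x,y)^\alpha\},$$

which lies in $\mathcal F_{\alpha,\lambda}$. The laws of $n$ pairs with binary labels under $sf$ and under $f^\sharp$ are within $Cn^{-2}$ in total variation.

An oracle holding $N$ pairs with regression function $f$ can simulate $n$ binary-labeled pairs with regression function $sf$. For each new pair, with probability $s$ it takes an unused real pair and rounds its label at random. Otherwise it draws $X\sim\mu$ and gives it label $0$. By Hoeffding's inequality, it runs out of real pairs with probability at most $e^{-2\epsilon^2n}$.

The oracle then applies a $[0,1]$-valued estimator whose maximal risk is within $n^{-2}$ of $R_n(\alpha,\lambda)$, divides by $s$, and clips to $[0,1]$. Its risk is at most $s^{-2}(R_n(\alpha,\lambda)+Cn^{-2})+e^{-2\epsilon^2n}$. □

*Proof of Theorem 1(a).* The bound is trivial if $n<2/\epsilon$. Otherwise we use the hold-out bound of [25, Theorem 7.1]. For labels and regressors in $[0,1]$, it says that selecting among $H$ regressors on $m$ fresh pairs gives risk at most $1+\epsilon$ times the best risk, plus $C(1+\ln H)/(\epsilon m)$. Here $H\le C_\epsilon\ln n$. Apply Lemma 8 at $(\alpha',\lambda')$, and then Lemma 9. □

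*Proof of Corollary 1.* For this choice of $\epsilon$ we have $C_\epsilon\ln\ln n=o(\log n)$, which gives the first claim. Under the growth condition, Lemma 2 with $m=N=n$ shows that $R_n$ is at least a constant multiple of $n^{-2\alpha/(2\alpha+\beta)}$. This dominates $\log n/n$. The ratio is at least $1$ by the definition of $R_n$. □

## 4 Fast evaluation and training

The local games are used only in training. The stored regressor consists of the nets $\mathbf Q_i$ and one number $\hat v(z)$ per pilot point.

**Lemma 10.** *Parts (b) and (c) of Theorem 1 hold.*

*Proof.* *Evaluation.* Give each $z\in\mathbf Q_{i+1}$ a parent in $\mathbf Q_i$ within $\rho$-distance $2^{-i}$. Each point has $2^{O(d)}$ children per level. Call $z\in\mathbf Q_i$ *active* at level $i$ if $\rho(x,z)<4\cdot2^{-i}$. Only active points contribute to (1), and each level has $2^{O(d)}$ of them.

The parent of a point active at level $i+1$ is within $3\cdot2^{-i}$ of $x$, so it is active at level $i$. Descending from $\mathbf Q_0$ and testing the children of active points therefore finds all nonzero terms in time $2^{O(d)}I$.

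*Smoothness.* The normalizing sum in (1) is at least $K(1/4)>0$, by level $0$. So the weights, and with them $f_n$, are as smooth as $K$ in the distances.

*Training.* Building the nets and sorting all distances takes time $O(n^2\log n)$. There are at most $C_\epsilon\log n$ guesses. For each guess, the radii, pilot averages, centers and cutoffs at the pilot points are found by direct scans in time $O(n^2)$.

Since $\lambda\le1/\epsilon$ on the grid, every metric $\delta$ has Assouad dimension at most $C\log(1/\epsilon)$. The counts in the proof of Lemma 4 then bound $|\mathbf Q_A|$, $|\mathcal G_A|$ and $J$ by $C_\epsilon$. There are at most $m$ blocks, and each $\mathbf Q_A$ is found greedily in time $C_\epsilon m$. A game costs $C_\epsilon$, plus $C_\epsilon$ for each pilot point and each $\pi_i$ in its block. As the blocks are disjoint, each guess costs $C_\epsilon n^2$ in total, including validation. □

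## 5 Box dimension is not enough

Call a regressor *distance-based* if its prediction at $x$ depends only on the labels, the distances among $X_1,\dots,X_n,x$, and its own randomness. Our regressor and that of [1] are of this kind.

**Proposition 1.** *There are a compact metric space with $t$-covering numbers $O(t^{-8})$, a distribution $\mu$ on it, and $c>0$ such that, for infinitely many $n$, every distance-based regressor $\hat f$ satisfies*

$$\sup_{\mathcal P_{1,1}}\mathbb E\|\hat f-f\|^2\ge c\,(\log n)^2\Big(R_n(1,1)+\frac{\log n}n\Big).$$

*Proof.* Take $3$-regular expanders [26] on $v_1<v_2<\dots$ vertices, with $v_j$ growing very fast. By the uniform spectral gap, a function that changes by at most $t$ across each edge has variance $O(t^2)$.

Put $h_j\doteq v_j^{-1/8}$ and $l_j\doteq\frac12\log_2v_j$. Let $\Gamma_j$ consist of two copies of the $j$th graph. Within a copy, let $\rho$ be $h_j\min(1,\text{graph distance}/l_j)$. Points in different copies are at distance $h_j$. Points of $\Gamma_j$ are also at distance $h_j$ from all later $\Gamma_i$ and from one added limit point.

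This space is compact. For $h_{j+1}\le t<h_j$ it is covered by $1+2\sum_{i\le j}v_i=O(t^{-8})$ balls of radius $t$. Let $\mu$ spread mass $2^{-j}$ uniformly on $\Gamma_j$, and take $n=\lceil h_j^{-3}\rceil$.

The oracle can average the labels over the following cells: each single point of the earlier $\Gamma_i$, each of the two copies in $\Gamma_j$, and the rest of the space. The risk of this estimate is at most a constant times the number of cells over $n$, plus the average variance of $f$ within a cell. If $v_j$ grows fast enough, we get

$$R_n(1,1)+\frac{\log n}n=O\Big(\frac{v_{j-1}+\log n}n+\frac{2^{-j}h_j^2}{l_j^2}+h_{j+1}^2\Big)=O\Big(\frac{2^{-j}h_j^2}{(\log n)^2}\Big).$$

Now let $f$ be $0$ on one copy in $\Gamma_j$, $h_j$ on the other, and $h_j/2$ elsewhere. This function is $1$-Lipschitz. At most $3n\sqrt{v_j}\le v_j/2$ points of $\Gamma_j$ are closer than $h_j$ to the sample. All other points of $\Gamma_j$ have the same vector of distances to the sample, so they receive the same prediction. They make up at least half of each copy, so the risk is at least $2^{-j}h_j^2/8$. □
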